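# On ℓ¹ minimisation, instance optimality in ℓ^q, and the number of measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Davies and Gribonval observed that a robust null space property makes ℓ^q minimisation instance optimal in ℓ^q, 0 < q < 1. For order m in dimension N, this takes O(m log(N/m)) measurements. We show that ℓ^q minimisation cannot be replaced by ℓ¹ minimisation in this result, however the sensing matrix is designed. For m ≥ 2 and N ≥ 16m, if all ℓ¹ minimisers satisfy the ℓ^q error bound with a fixed constant, then the number of measurements is at least of order m log(N/m) log log(N/m).

We then construct a matrix with O(m log(N/m)) rows for which *weighted* ℓ¹ minimisation, with only two distinct weights, does satisfy the bound. At this number of measurements the ratio of the weights has to grow as a power of log(N/m).

## 1. Introduction

This paper asks whether the solution of least ℓ¹ norm of an underdetermined system x = Φy can match the best m-term approximation of y, when errors are measured in an ℓ^q quasi-norm with q < 1. In [5] such a guarantee was obtained for the solution of least ℓ^q quasi-norm. Its authors caution that their results for different exponents are hard to compare, because the decoder and the error measure change together. Here we fix the error measure and ask whether the non-convex decoder is needed.

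Any decoder with this guarantee needs a number of measurements of order m log(N/m) [11]. As far as we know, no larger bound valid for all matrices was known for ℓ¹ minimisation. We prove one (Theorem 1), so the two decoders differ in their order of growth even when each is given its best matrix. For incoherent unit norm tight frames the obstruction persists at every large redundancy (Theorem 2). Two weights and a suitable matrix remove it (Theorem 3).

## 2. Notation

Throughout, Φ is a real M × N matrix with M < N and columns φ_i. We write y_Ω for the restriction of y to an index set Ω, ‖y‖₀ for the number of nonzero entries, and B_q^N for the unit ball of ℓ^q. We fix 0 < q < 1 and put

$$\alpha:=1/q-1,\qquad n:=\log(N/m),\qquad \sigma_m(y)_q:=\min_{\|\tilde y\|_0\le m}\|y-\tilde y\|_q .$$

Logarithms are natural. We use the subadditivity of $\|\cdot\|_q^q$ and the inequalities of Hölder and Stechkin,

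$$\|y\|_q\le\|y\|_0^{\alpha}\,\|y\|_1,\qquad \sigma_{m+j}(y)_1\le j^{-\alpha}\sigma_m(y)_q. \tag{1}$$

Let $K_q:=\Phi B_q^N$ and $K_1:=\Phi B_1^N$. When Φ has rank M, the polytope K₁ is the unit ball of the norm $\|x\|_\Phi:=\min\{\|y\|_1:\Phi y=x\}$. This minimum is attained by an M-sparse vector, so

$$K_1\subset M^\alpha K_q. \tag{2}$$

## 3. Sparse approximation with ℓ¹ minimisation

An ℓ^p minimiser for y is any solution ŷ of

$$\min_{\tilde y}\|\tilde y\|_p\quad\text{s.t.}\quad\Phi\tilde y=\Phi y .$$

The matrix has the robust null space property (NSP) of order m in ℓ^p, with constant ρ < 1, if $\|z_\Omega\|_p^p<\rho\|z_{\Omega^c}\|_p^p$ for all nonzero null vectors z and all |Ω| = m. For 0 < p ≤ 1, every ℓ^p minimiser then satisfies [2, 5]

$$\|y-\hat y\|_p^p\le 2\,\frac{1+\rho}{1-\rho}\,\sigma_m(y)_p^p. \tag{3}$$

The property for p = 1 implies it for smaller p, and Gaussian matrices with O(mn) rows have it with high probability [1, 2]. Related guarantees for p < 1 appear in [10, 20].

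Following [4], let $C_m(\Phi)\in[0,\infty]$ be the least constant such that

$$\|y-\hat y\|_q\le C_m(\Phi)\,\sigma_m(y)_q \tag{4}$$

for every y and **every ℓ¹ minimiser** ŷ. For generic Φ the minimiser is always unique. Taking y in the null space shows that $C_m(\Phi)\ge1$.

An upper bound is easy. For any two vectors, split the error according to the union of the support of ŷ and the m largest entries of y. This gives

$$\|y-\hat y\|_q^q\le\sigma_m(y)_q^q+(m+\|\hat y\|_0)^{1-q}\|y-\hat y\|_1^q. \tag{5}$$

Unique minimisers are M-sparse. If minimisers are unique and the robust NSP of order 2m holds in ℓ¹, then (1), (3) and (5) give

$$C_m(\Phi)\le c(q,\rho)\,(M/m)^\alpha. \tag{6}$$

For M of order mn, this bound is of order n^α. Our main result is that no matrix with so few rows avoids a power of n.

**Theorem 1 (Lower bound for all matrices).** *Let m ≥ 2 and N ≥ 16m. Every M × N matrix with M < N satisfies*

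$$C_m(\Phi)\ \ge\ c_q\,n^{\alpha mn/(24M)},\qquad c_q:=\tfrac18\,(q/17)^{1/q}. \tag{7}$$

*Equivalently, $C_m(\Phi)\le C$ forces*

$$M\ \ge\ \frac{\alpha}{24\log(C/c_q)}\; m\,\log\frac Nm\,\log\log\frac Nm .$$

The proof compares two estimates of the quantity

$$V(\Phi):=M^\alpha\left(\frac{\operatorname{vol}K_q}{\operatorname{vol}K_1}\right)^{1/M}.$$

The first uses the correspondence between ℓ¹ minimisers and faces of K₁, familiar from [7]. Integrating over the cones spanned by the facets is a standard device in convex geometry, used for example in [14]. Here it lets us avoid any estimate of the number or shape of the facets.

**Lemma 1 (Instance optimality limits the volume).** *If Φ has rank M, then $V(\Phi)\le(2e)^{1/q}C_m(\Phi)$ for every m.*

*Proof.* Assume that $C_m(\Phi)$ is finite and put $D:=2^{1/q}C_m(\Phi)$. By (4), every minimiser satisfies

$$\|\hat y\|_q^q\le(1+C_m(\Phi)^q)\|y\|_q^q\le D^q\|y\|_q^q .$$

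Triangulate each facet of K₁ without adding vertices. The cones over the resulting simplices cover ℝ^M and have disjoint interiors.

Fix one simplex. Its vertices are signed columns ε_iφ_i with M distinct indices, and they form an invertible matrix A. For a ∈ ℝ₊^M, let ŷ have the entries ε_i a_i at these indices and zeros elsewhere. Since the simplex lies in a facet, $\|Aa\|_\Phi=\|a\|_1$. Hence ŷ is an ℓ¹ minimiser for every y with Φy = Aa. In particular, Aa ∈ K_q implies ‖a‖_q ≤ D. Therefore

$$\operatorname{vol}(K_q\cap A\mathbb R_+^M)\le|\det A|\,2^{-M}D^M\operatorname{vol}B_q^M,$$

$$\operatorname{vol}(K_1\cap A\mathbb R_+^M)=|\det A|\,2^{-M}\operatorname{vol}B_1^M .$$

When we sum over the simplices and divide, the determinants cancel:

$$\frac{\operatorname{vol}K_q}{\operatorname{vol}K_1}\le D^M\,\frac{\operatorname{vol}B_q^M}{\operatorname{vol}B_1^M}=D^M\,\frac{\Gamma(1+1/q)^M\,M!}{\Gamma(1+M/q)} .$$

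Since $(u/e)^u\le\Gamma(1+u)\le u^u$ for u ≥ 1, the last fraction is at most $(e^{1/q}M^{-\alpha})^M$. □

**Lemma 2 (Sparse recovery forces volume).** *Let m ≥ 2 and N ≥ 16m. Suppose that Φ has rank M and that every m-sparse vector is its own unique ℓ¹ minimiser. Then*

$$V(\Phi)\ge\tfrac18\,(q/3)^{1/q}\,n^{\alpha mn/(24M)}.$$

The proof is in Appendix A. A packing at one scale gives the known bound of order mn [11, 17]. We superpose such packings at geometrically decreasing scales, an idea used in [6] for randomised sparse recovery. There is room for about α log(M/m) scales inside K_q, and this produces the extra logarithm.

*Proof of Theorem 1.* We may assume that $C_m(\Phi)$ is finite, so that all m-sparse vectors are recovered exactly. Deleting dependent rows leaves $C_m(\Phi)$ unchanged and can only increase the right-hand side of (7). We may thus assume rank M, and combine Lemmas 1 and 2. □

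## 4. Role of redundancy

The bound (7) is uninformative once M is much larger than mn log n. For a familiar class of matrices, Lemma 1 reaches further. Recall that Φ is a unit norm tight frame if ‖φ_i‖₂ = 1 for all i and ΦΦᵀ = (N/M)I. Its coherence is $\mu:=\max_{i\ne j}|\langle\varphi_i,\varphi_j\rangle|$.

**Theorem 2 (Tight frames).** *There is $c'_q>0$ such that every real unit norm tight frame with M < N satisfies, for every m,*

$$C_m(\Phi)\ge c'_q\,\min\{\log(N/M),\ \mu^{-2/3}\}^{\alpha}.$$

The proof is in Appendix B. For frames whose coherence tends to zero, a bounded constant therefore requires M proportional to N. This applies, for instance, to incoherent partial Hadamard matrices and to unions of real mutually unbiased bases.

That conclusion does not extend to all matrices.

**Lemma 3 (A bounded constant at large redundancy).** *For each fixed m ≥ 1 and all sufficiently large M, there is an M × N matrix with $N\ge M^{1+1/(4m)}$ and $C_m(\Phi)^q\le363\,m^2$.*

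The example, given in Appendix C, is a rescaled incidence matrix of a graph with no short cycles.

## 5. Role of weights

Given weights w_i ∈ [1, κ], consider the linear programme

$$\min_{\tilde y}\sum_i w_i|\tilde y_i|\quad\text{s.t.}\quad\Phi\tilde y=\Phi y, \tag{8}$$

and let $C_m(\Phi,w)$ be the least constant for which all its solutions satisfy (4). With W = diag(w), the substitution y ↦ Wy turns (8) into ℓ¹ minimisation for ΦW⁻¹. It shows that $C_m(\Phi W^{-1})\le\kappa\,C_m(\Phi,w)$. Under the assumptions of Theorem 1 we obtain

$$\kappa\,C_m(\Phi,w)\ge c_q\,n^{\alpha mn/(24M)}. \tag{9}$$

So with M = O(mn) and a bounded constant, κ must grow at least as a power of n. A power of n is also enough.

**Theorem 3 (Two weights suffice).** *Let m ≥ 1 and N ≥ 16m, and suppose that $M:=\lceil10^6mn\rceil<N$. There are an M × N matrix and weights $w_i\in\{1,n^\alpha\}$, both depending on q but not on y, such that every solution of (8) satisfies*

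$$\|y-\hat y\|_q^q\le2\cdot10^6\,\sigma_m(y)_q^q\qquad\text{for all }y\in\mathbb R^N .$$

We have not tried to optimise the constants. The matrix is a rescaled Gaussian block followed by an identity block, and the larger weight is placed on the identity block. A solution then has only O(m) nonzero entries in the first block. It may have about M in the second, but the error there is too small to spoil the ℓ^q bound.

Programmes of this form are known from recovery with corrupted measurements [16], and are equivalent to a LASSO with ℓ¹ data fidelity [18]. The sparsity of LASSO-type minimisers under restricted isometry conditions was studied in [9]. The proof in Appendix D combines these ideas with a scaling that balances the ℓ^q errors of the two blocks.

## 6. Discussion

By (6) and (7), when M is a fixed and sufficiently large multiple of mn, the best constant for ℓ¹ minimisation over all matrices lies between two powers of log(N/m). We have not determined the exponent, nor shown that the factor log log(N/m) in Theorem 1 is sharp. Theorem 2 suggests that the exponent is α.

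Our lower bounds concern the ℓ¹ minimiser itself. Under the assumptions of (6), keeping only its 2m largest entries gives a bounded constant by (5), although the result need no longer fit the measurements. When minimisers are not unique, (4) is required of all of them, and we make no claim about a decoder that uses a non-convex rule to choose among them.

Finally, the constant in Lemma 3 grows with m. It would be interesting to know whether $C_m(\Phi)$ can remain bounded while both m and N/M tend to infinity.

## A Proof of Lemma 2

Put s := ⌊m/2⌋ ≥ m/3. By [12, Lemma 10.12], there is a family 𝒮 of at least $(N/4s)^{s/2}$ subsets of {1, …, N}, each of size s, whose pairwise intersections have fewer than s/2 elements. Since N ≥ 16m, we have log(N/4s) ≥ n − log 2 ≥ 3n/4. Hence

$$\log|\mathcal S|\ge 3sn/8\ge mn/8. \tag{10}$$

For S ∈ 𝒮, let t_S equal 1/s on S and zero elsewhere. Differences of these vectors are m-sparse, so exact recovery gives

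$$\|\Phi t_S\|_\Phi=1,\qquad \|\Phi t_S-\Phi t_{S'}\|_\Phi=\|t_S-t_{S'}\|_1\in(1,2]\quad(S\ne S'). \tag{11}$$

The sets Φt_S + K₁/2 are thus disjoint and lie in 3K₁/2, so |𝒮| ≤ 3^M. With (10), this gives M/s ≥ n/4. Exact recovery also makes any 2m columns independent, so M/s ≥ 4. Multiplying the two bounds gives M/s ≥ √n.

Define

$$J:=\lceil\alpha\log_4(M/s)\rceil,\qquad r:=4^{-J}/2 .$$

Then

$$J\ge\tfrac{\alpha}{3}\log n,\qquad \tfrac18(s/M)^\alpha\le r\le(s/M)^\alpha. \tag{12}$$

To each sequence $(S_0,\dots,S_{J-1})\in\mathcal S^J$ associate the vector $v=\sum_{j<J}4^{-j}t_{S_j}$. If two sequences first differ at position j, then (11) gives

$$\|\Phi v-\Phi v'\|_\Phi>4^{-j}-2\sum_{i>j}4^{-i}\ge 4^{-j}/3>2r .$$

The $|\mathcal S|^J$ sets Φv + rK₁ are therefore disjoint.

Since $1-4^{-q}\ge3q/4$, we have $\|v\|_q^q\le 4s^{1-q}/(3q)$. By (2) and (12), $rK_1\subset s^\alpha K_q$. Subadditivity now shows that all the sets Φv + rK₁ lie in $(3/q)^{1/q}s^\alpha K_q$. Comparing volumes,

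$$|\mathcal S|^J r^M\operatorname{vol}K_1\le\big((3/q)^{1/q}s^\alpha\big)^M\operatorname{vol}K_q .$$

By (12), $V(\Phi)\ge\frac18(q/3)^{1/q}|\mathcal S|^{J/M}$. Finally, (10) and (12) give $J\log|\mathcal S|\ge\alpha mn\log n/24$. □

## B Proof of Theorem 2

Let g be a standard Gaussian vector in ℝ^M and put $L:=\mathbb E\|g\|_\Phi$. We first bound V(Φ) in terms of L, and then estimate L. The first step uses the geometric iteration that is customary for q-convex hulls [13, 20].

**Step 1.** Every point of K₁ is the mean of a random signed column. The average of k independent copies has mean squared Euclidean error at most 1/k, which is Maurey's argument [19]. By (1),

$$K_1\subset k^\alpha K_q+k^{-1/2}B_2^M .$$

The dual Sudakov inequality of Pajor and Tomczak-Jaegermann [15, Section 3.3] states that $B_2^M$ is covered by at most $\exp(c_0L^2/\varepsilon^2)$ translates of εK₁, where c₀ is an absolute constant. So for every integer k ≥ 1 there is a finite set U_k with

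$$K_1\subset U_k+k^\alpha K_q+\tfrac12K_1,\qquad\log|U_k|\le4c_0L^2/k. \tag{13}$$

Put k₀ := ⌈L²/M⌉. Since $L\ge\mathbb E\|g\|_2\ge\sqrt{2M/\pi}$, we have k₀ ≤ 3L²/M. Apply (13) repeatedly to its last term, taking k = (j+1)²k₀ at step j = 0, 1, …. Stop when the remaining multiple of K₁ lies in K_q, which happens by (2). This gives

$$K_1\subset U+b_q\,k_0^\alpha K_q,\qquad\log|U|\le8c_0M,$$

where $b_q^q=1+\sum_{j\ge0}2^{-jq}(j+1)^{2(1-q)}$ is finite. Comparing volumes,

$$V(\Phi)\ge e^{-8c_0}\,b_q^{-1}\,\big(M^2/(3L^2)\big)^{\alpha}. \tag{14}$$

**Step 2.** Put R := N/M and τ := min{log R, μ^{-2/3}}, and define

$$\psi(u):=e^{-\tau/2}\,\frac{\sinh(\sqrt\tau\,u)}{\sqrt\tau},\qquad g_i:=\langle g,\varphi_i\rangle,\qquad y_i:=\psi(g_i)/R .$$

Since |sinh| ≤ cosh, we have $\mathbb E\|y\|_1\le M/\sqrt\tau$. Tightness gives

$$\xi:=\Phi y-g=R^{-1}\sum_i(\psi(g_i)-g_i)\varphi_i .$$

Write $r_{ij}=\langle\varphi_i,\varphi_j\rangle$. Gaussian integration gives $\mathbb E\,\psi(g_i)\psi(g_j)=\sinh(\tau r_{ij})/\tau$ and $\mathbb E\,\psi(g_i)g_j=r_{ij}$. Hence

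$$\mathbb E\|\xi\|_2^2=R^{-2}\sum_{i,j}r_{ij}\left(\frac{\sinh(\tau r_{ij})}{\tau}-r_{ij}\right).$$

The diagonal terms contribute at most $Ne^\tau/(2\tau R^2)\le M/(2\tau)$. For the others we have τμ ≤ 1, and |sinh u − u| ≤ |u|³/5 for |u| ≤ 1. Since $\sum_{i,j}r_{ij}^2=R^2M$, they contribute at most Mτ²μ²/5 ≤ M/(5τ). Thus $\mathbb E\|\xi\|_2^2\le M/\tau$.

Finally, $\|\xi\|_\Phi\le\|\Phi^T\xi/R\|_1\le\sqrt M\|\xi\|_2$, so $L\le2M/\sqrt\tau$. The theorem follows from (14) and Lemma 1. □

## C Proof of Lemma 3

For large M, the deletion method of Erdős [8] gives a graph on M + 1 vertices with at least $M^{1+1/(4m)}$ edges and no cycle of length at most 4m. Add edges until the graph is maximal with no such cycle. It is then connected, with diameter less than 4m.

Give its N edges lengths l_i ∈ [1, 2] that are linearly independent over ℚ. Let Φ be the oriented incidence matrix with one row deleted and column i divided by l_i. Writing y_i = l_i f_i, we see that ℓ¹ minimisation finds a flow of least cost with the same divergence b as the flow f.

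This optimal flow is unique. Otherwise the midpoint of two optimal flows would have a cycle in its support. A small circulation around that cycle would change the cost at the nonzero rate Σ ± l_i, and one of its two directions would lower the cost.

Every circulation is a sum of cycle flows without cancellation, and every cycle has at least 4m + 1 edges. Hence the robust NSP of order m holds in ℓ¹ with ρ = 2/3.

The optimal flow is obtained by routing an extreme optimal transport plan for b along shortest paths. Each such path has at most 8m edges. The support of an extreme plan is a forest. Root its trees, and bound each transported amount by the value of |b| at the child endpoint. The q-th powers of these amounts then sum to at most $\|b\|_q^q\le2\|f\|_q^q$. Consequently

$$\|\hat y\|_q^q\le32m\,\|y\|_q^q\qquad\text{for all }y. \tag{15}$$

Now let Ω index the m largest entries of y, and put z := ŷ − y and σ := σ_m(y)_q. By (1) and (3), $\|z_\Omega\|_q^q\le10m\,\sigma^q$. Any restriction of an ℓ¹ minimiser is a minimiser for its own measurements, and $\Phi\hat y_{\Omega^c}=\Phi(y_{\Omega^c}-z_\Omega)$. Applying (15) to $y_{\Omega^c}-z_\Omega$ gives

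$$\|z\|_q^q\le\|z_\Omega\|_q^q+\sigma^q+\|\hat y_{\Omega^c}\|_q^q\le(1+32m)(1+10m)\sigma^q\le363\,m^2\sigma^q .\qquad\square$$

## D Proof of Theorem 3

**The matrix.** Put d := 4096m, and let G be an M × N standard Gaussian matrix. For a fixed unit vector h, Gaussian concentration gives ‖Gh‖₁ ≥ 0.69M and ‖Gh‖₂ ≤ 1.1√M, except with probability at most $2e^{-M/200}$.

Take a 1/20-net of each d-dimensional coordinate unit sphere. Together these nets need at most $41^d\binom Nd\le e^{dn}$ points. As $2e^{dn-M/200}<1$, some G satisfies both bounds on all the nets. Approximation from the nets gives ‖Gh‖₂ ≤ 2√M‖h‖₂, and then ‖Gh‖₁ ≥ M‖h‖₂/2, for all d-sparse h.

Let Ψ consist of N − M columns of 16√m G/M. For every d-sparse h,

$$8\sqrt m\,\|h\|_2\le\|\Psi h\|_1\le\sqrt M\,\|\Psi h\|_2\le32\sqrt m\,\|h\|_2. \tag{16}$$

Put λ := n^α and Φ := [λ⁻¹Ψ, I]. Use the weight 1 on the first block and λ on the second.

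Write y = (u, v) and σ := σ_m(y)_q. Let ŷ = (û, v̂) solve (8), and put h := û − u. The constraint gives λv̂ = λv − Ψh, so h minimises

$$\|u+h\|_1+\|\lambda v-\Psi h\|_1. \tag{17}$$

**Sparsity of the first block.** Suppose that û has at least d nonzero entries, and let a be its sign vector restricted to d of them. For small ε > 0, replacing h by h − εa lowers the first term of (17) by εd. By (16), it raises the second term by at most $32\varepsilon\sqrt{md}=\varepsilon d/2$. This contradicts optimality, so ‖û‖₀ < d.

**The error in ℓ¹.** Let S index the 2m largest entries of u, or all of them if there are fewer. Let T index the ⌊M/256⌋ largest entries of v. Since |T| − m ≥ mn, (1) gives

$$\eta:=\|u_{S^c}\|_1+\lambda\|v_{T^c}\|_1\le2m^{-\alpha}\sigma. \tag{18}$$

Comparing (17) with its value at h = 0 gives

$$\|h\|_1-2\|h_S\|_1+F(h)\le2\eta,\qquad F(h):=\|(\Psi h)_{T^c}\|_1-\|(\Psi h)_T\|_1. \tag{19}$$

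Split h into blocks h₀, h₁, … of d entries each, in decreasing order of magnitude, the last block possibly being shorter. Then $\sum_{j\ge1}\|h_j\|_2\le\|h\|_1/\sqrt d$, and (16) gives

$$\|\Psi(h-h_0)\|_1\le\tfrac12\|h\|_1,\qquad\|(\Psi h_0)_T\|_1\le\sqrt{|T|}\,\|\Psi h_0\|_2\le2\sqrt m\,\|h_0\|_2 .$$

It follows that $F(h)\ge4\sqrt m\|h_0\|_2-\frac12\|h\|_1$. Also $\|h_S\|_1\le\sqrt{2m}\|h_0\|_2$. Since 4 − 2√2 > 1, (19) yields

$$\tfrac12\|h\|_1+\sqrt m\,\|h_0\|_2\le2\eta .$$

In particular,

$$\|h\|_1\le4\eta,\qquad\|\Psi h\|_1\le32\sqrt m\,\|h_0\|_2+\tfrac12\|h\|_1\le64\eta. \tag{20}$$

**The error in ℓ^q.** For the first block, (5), (18) and (20) give

$$\|u-\hat u\|_q^q\le\big(1+4097^{1-q}\,8^q\big)\sigma^q\le4098\,\sigma^q .$$

For the second block, (1), (18) and (20) give

$$\|v-\hat v\|_q\le M^\alpha\lambda^{-1}\|\Psi h\|_1\le128\left(\frac{M}{mn}\right)^{\alpha}\sigma .$$

Hence $\|v-\hat v\|_q^q\le128^q(10^6+1)^{1-q}\sigma^q\le(10^6+1)\sigma^q$. Adding the two bounds completes the proof. □
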